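\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{Template Matching with Local Ranks in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank transform of image processing replaces each pixel by its rank in a window of radius $k$. We determine, up to constant factors, the information that it retains. Consider any bounded signal on a periodic $d$-dimensional grid, with additive iid noise whose density is positive, continuously differentiable and of finite Fisher information. We show that the Fisher information matrix of the transform is comparable to that of a high-pass filter with cut-off wavelength $k^{d+1}$, uniformly in $k$ and in the size of the grid. Linear functions of the local ranks reach at most the wavelength $k^{1+d/2}$. We deduce minimax rates for estimating the shift of a known identifiable template when the noise density is known. For a $C^2$ template in an $n\times n$ image the rate is $\max(k^{-3},n^{-1})$. In particular, with a fixed window no estimator is uniformly consistent as the resolution grows.
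\end{abstract}

\noindent{\small{\bf Keywords:} template matching, rank transform, census transform, Fisher information, minimax lower bounds, random walk in random environment}

\section{Introduction}

Matching a template to the ranks of a signal, in place of its values, protects against outliers and against monotone distortions of the intensity scale. \citet{AZ} analyzed the estimator that correlates the ranks with shifts of a Lipschitz template. Assuming that the limiting criterion has a unique maximizer, they showed that it converges at the parametric rate, so that ranking costs at most a constant factor.

Their ranks are computed over the whole signal. In the stereo matching literature, which is part of their motivation, ranks are computed in a small sliding window \citep{ZW,BB}. This is cheaper, and it tolerates changes of illumination across the image. We ask how far their conclusion extends to these local ranks, and what the best possible accuracy is when it fails.

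The information in global ranks is well understood in regression models; see \citet{BR} and, recently, \citet{HB}. At the other extreme, the test for trend that counts the signs of successive differences has zero asymptotic efficiency \citep{St}. Between the two lie the ordinal patterns of time series analysis \citep{BP} and the rank, census and complete rank transforms of computer vision, which \citet{DHW} compare as descriptors of a single patch. The closest quantitative results that we know concern ranking from pairwise comparisons along a graph, where the information is governed by the graph Laplacian \citep{Sh,Ch}. There, every comparison has its own independent noise. In our problem all comparisons involving a pixel share that pixel's noise, and the answer is different: at low frequencies, the information exceeds the Laplacian by a factor of the order of the number of pixels in the window.

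\subsection{Model and methods}

Let $\Z_n^d$ be the periodic grid of side $n\ge2$. We write $|\cdot|$ for the supremum norm and for the distances it induces on $\Z_n^d$ and $\R^d/\Z^d$. The Euclidean norm is $\|\cdot\|$. The noisy signal is
\begin{equation}\label{model}
Y_i=\mu_i+Z_i,\qquad i\in\Z_n^d,
\end{equation}
where the $Z_i$ are iid with density $\phi$. The following is in force throughout. It covers the normal, Student and Cauchy distributions.

\begin{asp}\label{asp:noise}
The density $\phi$ is positive and continuously differentiable, and $J:=\int\phi'^2/\phi<\infty$.
\end{asp}

For an integer $k\ge1$, we only observe the \emph{local ranks}
\[
R_i:=\#\{j:|j-i|\le k,\ Y_j<Y_i\},\qquad i\in\Z_n^d.
\]
When $k\ge n/2$ these are the global ranks. Let $P_\mu$ be the law of $R=(R_i)$, and let $I_\mu(h)$ be the Fisher information of the family $u\mapsto P_{\mu+uh}$ at $u=0$.

The \emph{window graph} joins $i$ and $j$ when $0<|i-j|\le k$. The vector $R$ determines the sign of $Y_i-Y_j$ on every edge. Indeed, if two orientations of a graph have the same out-degrees, the edges on which they differ form a union of directed cycles, whereas an orientation by decreasing values has no cycle. Thus $R$ is equivalent to the census transform, which lists these signs, and to the collection of orderings of all cubic patches of side $k+1$.

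In template matching, the signal is $\mu=\mu(\theta^*)$, where
\begin{equation}\label{template}
\mu(\theta)_i:=f(i/n-\theta),\qquad \theta\in\R^d/\Z^d,
\end{equation}
and the goal is to estimate $\theta^*$. The results on this problem use a second assumption.

\begin{asp}\label{asp:template}
The template $f:\R^d\to\R$ is Lipschitz, and $f(\cdot-\theta)=f$ if and only if $\theta\in\Z^d$. Both $f$ and $\phi$ are known and do not vary with $n$.
\end{asp}

Let $\hat h(\xi)$, for integer vectors $\xi\in(-n/2,n/2]^d$, be the unitary discrete Fourier transform of $h:\Z_n^d\to\R$. Define the seminorms
\begin{equation}\label{norm}
\|h\|_{(L)}^2:=\sum_\xi\min\Big(1,\frac{L^2|\xi|^2}{n^2}\Big)|\hat h(\xi)|^2,
\qquad \|h\|_*:=\|h\|_{(k^{d+1})}.
\end{equation}
If a signal is passed through a high-pass filter with gain $\min(1,L|\xi|/n)$ and then observed in standard Gaussian noise, the Fisher information is $\|h\|_{(L)}^2$. We call $L$ the cut-off wavelength. Our main result, Theorem~\ref{thm:main}, is that $I_\mu(h)\asymp\|h\|_*^2$ for all $n$, $k$ and $h$, uniformly over signals with $|\mu|\le K$.

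\subsection{Content}

Section~\ref{sec:graph} bounds the information in the comparisons along an arbitrary graph. Section~\ref{sec:relay} constructs statistics that attain the bound on the window graph, and Section~\ref{sec:info} combines the two. Section~\ref{sec:rates} gives the minimax rates for template matching, which Section~\ref{sec:examples} illustrates. Section~\ref{sec:discussion} lists some limitations, and Section~\ref{sec:proofs} contains the proofs.

\section{Theoretical properties}

For a statistic $S$, we write $\partial_h\E_\mu[S]$ for the derivative of $u\mapsto\E_{\mu+uh}[S]$ at $0$. Given a graph, we write $\cE(h):=\sum(h_i-h_j)^2$, where the sum is over its edges.

\subsection{A bound for arbitrary comparison graphs}\label{sec:graph}

\begin{theorem}\label{thm:graph}
Let $Y_i=\mu_i+Z_i$ be indexed by the vertices of a finite graph with degrees at most $D$, and suppose that the sign of $Y_i-Y_j$ is observed on each edge. For all $\mu$ and $h$, the Fisher information at $\mu$ in the direction $h$ is at most $CJD\,\cE(h)$, where $C$ is a universal constant.
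\end{theorem}

The proof deforms the translation by $h$ into a vector field that preserves every comparison. The deformation is only needed on clusters of nearly tied observations, and these clusters are small. The idea of modifying a translation on subcritical clusters so as to respect hard constraints is due to \citet{Ri}, and was adapted to random surfaces by \citet{MP}. We use an infinitesimal version that is linear in $h$.

\subsection{Relayed comparisons}\label{sec:relay}

The direct analogue of the method of \citet{AZ} is to correlate $R$ with a fixed vector. No statistic of this kind reaches the wavelength $k^{d+1}$ for large $k$. The same goes for the Hamming distance from the census transform to a fixed pattern.

\begin{prp}\label{prp:linear}
Let $S=\sum a_{ij}\IND{Y_i>Y_j}$, with one term for each edge of the window graph and with deterministic coefficients. If $|\mu|\le K$, then for all $h$,
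\[
(\partial_h\E_\mu[S])^2\le C\,\Var_\mu[S]\,\|h\|_{(k^{1+d/2})}^2,
\]
where $C$ depends only on $(d,\phi,K)$.
\end{prp}

To do better, we compare distant pixels by passing an intensity level along a row of adjacent cubes. Put
\[
r:=\lceil k/2\rceil,\qquad b:=r^d,\qquad m:=\lfloor\min(\eps b,\,n/(4r))\rfloor,
\]
where $\eps\le1/4$ is a small constant. Let $\cT$ be the set of vectors $t=sre$, where $1\le s\le m$ and $e$ is a standard basis vector. Fix such a $t$ and a pixel $i$, and consider the cubes
\[
Q_a:=i+are+\{0,\dots,r-1\}^d,\qquad a=0,\dots,s.
\]
They are disjoint and have $b$ pixels each. Since $2r-1\le k$, we know the ordering of the observations in $Q_{a-1}\cup Q_a$.

Let $X_0$ be chosen uniformly among the observations in $Q_0$ whose rank in $Q_0$ lies in $(b/4,3b/4]$. For $a=1,\dots,s-1$, toss a fair coin to decide whether $X_a$ is the smallest observation in $Q_a$ above $X_{a-1}$ or the largest one below it. If only one of the two exists, take that one. The \emph{relayed comparison} of $i$ and $i+t$ is
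\begin{equation}\label{T}
T_{i,t}:=\E\Big[\frac1b\sum_{j\in Q_s}\IND{Y_j>X_{s-1}}\ \Big|\ Y\Big].
\end{equation}
This is a function of $R$. Writing $\Delta_th(i):=h_{i+t}-h_i$ and $\ave$ for an average, define
\[
S_h^0:=\ave_{t\in\Z^d,\,|t|\le k}\ \sum_i\Delta_th(i)\,\IND{Y_{i+t}>Y_i},\qquad
S_h^1:=\ave_{t\in\cT}\ \sum_i\Delta_th(i)\,T_{i,t},
\]
with $S_h^1:=0$ when $m=0$. Finally, let $S_h:=\Lambda S_h^0+S_h^1$ for a large constant $\Lambda$.

\begin{prp}\label{prp:relay}
There are positive constants $\eps,\Lambda,c,C$, depending only on $(d,\phi,K)$, such that for all $n,k,h$ and all $|\mu|\le K$,
\[
\Var_\mu[S_h]\le C\|h\|_*^2,\qquad \partial_h\E_\mu[S_h]\ge c\|h\|_*^2.
\]
\end{prp}

Here is the reason for the exponent. Each step changes the level by about $1/b$, so one walk moves by about $b^{-1/2}$ in $b$ steps. We show that averaging over the starting point and the coins reduces this to $1/b$. That is also the sampling error of a mean of the $b^2$ observations visited. The level can therefore be carried over about $br\asymp k^{d+1}$ pixels at the cost of a constant factor in variance.

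Given $Y$, the sequence $(X_a)$ is a random walk in a space-time random environment. We bound the fluctuations of its conditional mean through the encounters of two walks, as is done for the random average process by \citet{FF} and \citet{BRS}.

\subsection{The information in local ranks}\label{sec:info}

Let $H(P,P'):=\|\sqrt P-\sqrt{P'}\|$ be the Hellinger distance.

\begin{theorem}\label{thm:main}
For every $K>0$ there are $c,C>0$, depending only on $(d,\phi,K)$, such that for all $n\ge2$, $k\ge1$, all $h$, and all signals with $|\mu|,|\mu'|\le K$,
\begin{gather}
c\|h\|_*^2\le I_\mu(h)\le C\|h\|_*^2,\label{fisher}\\
c\min(1,\|\mu-\mu'\|_*)\le H(P_\mu,P_{\mu'})\le C\min(1,\|\mu-\mu'\|_*).\label{hellinger}
\end{gather}
\end{theorem}

The signals need not be smooth or close to a constant. In an image, a component of wavelength up to $k^3$ pixels keeps a constant fraction of its information, even though no two pixels more than $k$ apart are ever compared. At a longer wavelength $L$, the fraction is of order $k^6/L^2$.

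\subsection{Rates of convergence and minimaxity}\label{sec:rates}

We turn to model \eqref{template}, with an arbitrary sequence $k=k_n$. We call $\delta_n$ the \emph{minimax rate} if two conditions hold. First, some estimator based on $R$ has $|\hat\theta-\theta^*|=O_P(\delta_n)$ uniformly in $\theta^*$. Second, for some $c>0$ and all large $n$, every estimator based on $R$ satisfies
\[
\sup_{\theta^*}\P\big(|\hat\theta-\theta^*|\ge c\,\delta_n\big)\ge1/4.
\]

\begin{theorem}\label{thm:smooth}
Under Assumptions \ref{asp:noise} and \ref{asp:template}, if $f$ is twice continuously differentiable, the minimax rate is
\[
\min\Big\{1,\ n^{-d/2}\max\Big(1,\frac{n}{k^{d+1}}\Big)\Big\}.
\]
\end{theorem}

Rougher templates have more energy at high frequencies, which helps. We quantify this in dimension one.

\begin{theorem}\label{thm:rough}
Let $d=1$. Under Assumptions \ref{asp:noise} and \ref{asp:template}, suppose that for some $\alpha\in(0,1]$,
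\begin{equation}\label{alpha}
\|f'(\cdot+t)-f'\|_{L^2[0,1]}\asymp t^\alpha,\qquad 0<t\le1/2.
\end{equation}
With $\lambda:=\min(1,k^2/n)$, the minimax rate is
\[
\min\Big\{1,\ \max\big(n^{-1/2}\lambda^{-\alpha},\ (\sqrt n\,\lambda)^{-1/\alpha}\big)\Big\}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

\citet{AZ} experiment with three templates. Their Templates $A$ and $B$ are continuous and piecewise linear, so they satisfy \eqref{alpha} with $\alpha=1/2$. Their Template $C$ is twice continuously differentiable. All three have the rate $n^{-1/2}$ with global ranks, but local ranks separate them. At $k\asymp n^{1/3}$, for example, the rate is $n^{-1/3}$ for $A$ and $B$ and $n^{-1/6}$ for $C$. Table~\ref{tab} lists these cases together with images and volumes.

\begin{table}[ht]
\centering
\begin{tabular}{cllll}
\toprule
$d$&Template&Minimax rate (capped at 1)&Tends to 0 iff&Is $n^{-d/2}$ iff\\
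\midrule
1&piecewise linear&$\max(n^{-1/2},\,k^{-1},\,nk^{-4})$&$k/n^{1/4}\to\infty$&$k\gtrsim n^{1/2}$\\
1&$C^2$&$\max(n^{-1/2},\,n^{1/2}k^{-2})$&$k/n^{1/4}\to\infty$&$k\gtrsim n^{1/2}$\\
2&$C^2$&$\max(n^{-1},\,k^{-3})$&$k\to\infty$&$k\gtrsim n^{1/3}$\\
3&$C^2$&$\max(n^{-3/2},\,n^{-1/2}k^{-4})$&always&$k\gtrsim n^{1/4}$\\
\bottomrule
\end{tabular}
\caption{Estimating the shift from local ranks of radius $k$ on a grid of side $n$.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

For $C^2$ templates, local ranks preserve the parametric rate exactly when $k\gtrsim n^{1/(d+1)}$, and below that size we have determined the loss. We have not identified sharp constants, and the constant $c$ in Theorem~\ref{thm:main} deteriorates as the amplitude $K$ grows relative to the noise.

The estimator that attains our rates uses $\phi$ to set the thresholds of a sequence of tests. The lower bounds remain valid when $\phi$ is unknown, but we have not shown that the rates can then be attained.

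Theorem~\ref{thm:graph} applies to any pattern of comparisons, including sparse windows and windows that stop at the border of the image. Our construction uses the fact that adjacent cubes are completely ordered. It would be interesting to know for which other graphs the bound is attained.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,\phi,K)$ and may change from line to line. The scores $\zeta_i:=-\phi'(Z_i)/\phi(Z_i)$ are independent and centered, with variance $J$. Also, $\sup\phi\le\int|\phi'|\le\sqrt J$. Since $\phi'$ is integrable, any bounded statistic $S$ satisfies
\begin{equation}\label{deriv}
\partial_h\E_\mu[S]=\Cov_\mu\Big[S,\sum_ih_i\zeta_i\Big].
\end{equation}
Hence the score of $R$ is $\E[\sum_ih_i\zeta_i\mid R]$. It follows that $\sqrt{I_\mu}$ is a seminorm and that, for every function $S$ of $R$,
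\begin{equation}\label{CR}
(\partial_h\E_\mu[S])^2\le\Var_\mu[S]\,I_\mu(h),\qquad I_\mu(h)\le J\|h\|^2.
\end{equation}
The difference of two independent noise variables has a bounded, continuous and positive density $\phi_2$, and
\begin{equation}\label{pair}
\partial_h\P_\mu(Y_i>Y_j)=\phi_2(\mu_i-\mu_j)(h_i-h_j).
\end{equation}

We use two variance bounds. If the variables $\xi_i$ have variance at most $v$, and each is correlated with at most $q$ of them, itself included, then
\begin{equation}\label{dependence}
\Var\Big[\sum_ia_i\xi_i\Big]\le qv\|a\|^2.
\end{equation}
The second is the Efron--Stein inequality \citep[Th~3.1]{BLM}. If $F$ is a square-integrable function of independent variables, and $F_j$ is any function of all of them but the $j$th, then $\Var[F]\le\sum_j\E[(F-F_j)^2]$.

The next lemma expresses the seminorms \eqref{norm} through differences. Put
\[
\omega_L(h):=\max_{|t|\le L}\|\Delta_th\|,\qquad
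\cD_0:=\ave_{|t|\le k}\|\Delta_th\|^2,\qquad
\cD_1:=\ave_{t\in\cT}\|\Delta_th\|^2.
\]

\begin{lem}\label{lem:norms}
With constants depending only on $d$, we have $\|h\|_{(L)}\asymp\omega_L(h)$ for integers $L\ge1$. Moreover, $\omega_k(h)^2\le C\cD_0$ and, if $m\ge1$, $\omega_{mr}(h)^2\le C(\cD_0+\cD_1)$.
\end{lem}

\begin{proof}
We have $\|\Delta_th\|^2=\sum_\xi4\sin^2(\pi t\cdot\xi/n)|\hat h(\xi)|^2$, which gives $\omega_L(h)\le C\|h\|_{(L)}$. For the converse, average over $t$ on the coordinate axes and use
\[
\frac1L\sum_{t=1}^L\sin^2(\pi tx)\ge c\min(1,L^2x^2),\qquad|x|\le1/2.
\]
When $L|x|\le1$, this follows by keeping the terms $t\le\max(1,L/2)$. Otherwise it follows from $|\sum_{t=1}^L\cos(2\pi tx)|\le1/(2|x|)$.

Next, let $\nu\ge0$ be subadditive on $\Z^p$ and let $B=\{-L,\dots,L\}^p$. For $u\in B$, a fraction at least $2^{-p}$ of the $t\in B$ have $u-t\in B$. Summing $\nu(u)^2\le2\nu(t)^2+2\nu(u-t)^2$ over these $t$ gives $\max_B\nu^2\le2^{p+2}\ave_B\nu^2$. Apply this to the even subadditive functions $t\mapsto\|\Delta_th\|$ and $s\mapsto\|\Delta_{sre}h\|$. It remains to note that every $t$ with $|t|\le mr$ is the sum of a vector of norm at most $k$ and $d$ vectors $sre$ with $|s|\le m$.
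\end{proof}

\begin{lem}\label{lem:split}
On the window graph, let $\nu$ be a seminorm with $\nu(h)\le\|h\|$ and $\nu(h)^2\le A\,\cE(h)$ for all $h$. Then $\nu(h)\le C\|h\|_{(L)}$, where $L^2=Ak^{d+2}$.
\end{lem}

\begin{proof}
Write $h=h'+h''$, where $h'$ contains the frequencies $|\xi|>n/L$. Then $\nu(h')\le\|h\|_{(L)}$, and
\[
\nu(h'')^2\le A\sum_{|t|\le k}\|\Delta_th''\|^2\le CAk^{d+2}\sum_{|\xi|\le n/L}\frac{|\xi|^2}{n^2}|\hat h(\xi)|^2\le C\|h\|_{(L)}^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

In this proof the constants are universal. Let $\beta:=16D\sup\phi$. For a vector $y$, give each edge $\{u,v\}$ the length $|y_u-y_v|$. Let $\mathrm{dist}_y$ be the resulting shortest-path distance, which is infinite between components. Define
\[
\kappa_{ij}(y):=\big(1-\beta\,\mathrm{dist}_y(i,j)\big)_+,\qquad
w_i(y):=\frac{\sum_j\kappa_{ij}(y)(h_i-h_j)}{\sum_j\kappa_{ij}(y)}.
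\]
Since $\kappa_{ii}=1$, the field $w$ is bounded and Lipschitz. If $y_u=y_v$ on an edge, then $\kappa_{uj}=\kappa_{vj}$ for all $j$, and so
\begin{equation}\label{tangent}
h_u-w_u(y)=h_v-w_v(y).
\end{equation}

\emph{Changing the score.} Let $p$ be the density of $Y$, and put $\chi_i:=\zeta_iw_i(Y)-\partial_iw_i(Y)$. As functions of $y$,
\[
\Big(\sum_ih_i\zeta_i-\sum_i\chi_i\Big)p=-\operatorname{div}\big((h-w)p\big).
\]
A pattern of signs corresponds to a polyhedral cone whose facets lie in hyperplanes $\{y_u=y_v\}$, with $\{u,v\}$ an edge. By \eqref{tangent}, the field $(h-w)p$ is tangent to these facets. It is locally Lipschitz, and both the field and its divergence are integrable. The divergence theorem, with a cutoff at infinity, shows that the divergence integrates to zero on each cone. So $\sum_ih_i\zeta_i$ and $\sum_i\chi_i$ have the same conditional mean given the signs, and the information is at most $\E[(\sum_i\chi_i)^2]$.

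For $i\ne j$, two integrations by parts give $\E[\chi_i\chi_j]=\E[\partial_jw_i\,\partial_iw_j]$. The score is not differentiated here, because $\zeta_j$ does not depend on $y_i$. The identity holds first for a mollification of $w$, and then for $w$ by dominated convergence. Therefore
\begin{equation}\label{skorokhod}
\E\Big[\Big(\sum_i\chi_i\Big)^2\Big]\le2\sum_i\E[\zeta_i^2w_i^2]+2\sum_i\E\|\nabla w_i\|^2.
\end{equation}

\emph{Bounding the clusters.} Call an edge open if its length is at most $1/\beta$. Let $N_i$ be the number of vertices in the open cluster of $i$, and let $O_i$ be the oscillation of $h$ on that cluster. For $j$ outside the cluster, $\kappa_{ij}$ vanishes near $y$. For $j$ inside it, at almost every $y$, the gradient of $\kappa_{ij}$ is either zero or $-\beta$ times the gradient of the length of a self-avoiding open path. Hence $\|\nabla\kappa_{ij}\|\le2\beta\sqrt{N_i}$. Since $\nabla w_i=\sum_j(h_i-h_j-w_i)\nabla\kappa_{ij}/\sum_j\kappa_{ij}$, we obtain
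\begin{equation}\label{wbounds}
|w_i|\le O_i,\qquad\|\nabla w_i\|^2\le16\beta^2N_i^3O_i^2.
\end{equation}

If $\tau$ is an open spanning tree of the cluster and has $q\ge1$ edges, then $N_i^3O_i^2\le(q+1)^4\cE_\tau(h)$ by the Cauchy--Schwarz inequality, where $\cE_\tau$ sums over the edges of $\tau$. Given $Y_i$, a fixed tree with $q$ edges that contains $i$ is open with probability at most $(2\sup\phi/\beta)^q=(8D)^{-q}$. This is seen by integrating out its leaves one at a time.

At most $4^qD^{q-1}$ trees with $q$ edges contain a given edge. Indeed, there are at most $4^q$ rooted plane trees, and once the first edge is placed, each further vertex has at most $D$ possible positions. Summing over trees and their $q+1$ vertices,
\[
\sum_i\sup_y\E[N_i^3O_i^2\mid Y_i=y]\le\cE(h)\sum_{q\ge1}(q+1)^5\,4^qD^{q-1}(8D)^{-q}\le\frac CD\,\cE(h).
\]
With \eqref{skorokhod} and \eqref{wbounds}, this bounds the information by $C(J+\beta^2)\cE(h)/D\le CJD\,\cE(h)$.

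\subsection{Proof of Proposition~\ref{prp:linear}}

In the Hoeffding decomposition of $S$, the component indexed by an edge $\{i,j\}$ is $a_{ij}$ times the second-order component of $\IND{Y_i>Y_j}$. The variance of the latter is a continuous function of $\mu_i-\mu_j$. It is positive, because $\IND{y>y'}$ is not almost everywhere the sum of a function of $y$ and a function of $y'$. By orthogonality, $\Var_\mu[S]\ge c\sum a_{ij}^2$.

By \eqref{pair}, we then have $(\partial_h\E_\mu[S])^2\le C\Var_\mu[S]\,\cE(h)$. By \eqref{CR}, the same quantity is at most $J\Var_\mu[S]\|h\|^2$. We conclude by Lemma~\ref{lem:split} with $A=1$, applied to a multiple of $h\mapsto|\partial_h\E_\mu[S]|$.

\subsection{Proof of Proposition~\ref{prp:relay}}

We first study a single relayed comparison $T=T_{i,t}$, with $t=sre$. Let $g(x):=b^{-1}\sum_{j\in Q_s}\P_\mu(Y_j>x)$, and write $T=A+B+W$, where
\[
A:=\E[g(X_0)\mid Y],\qquad B:=T-\E[g(X_{s-1})\mid Y],\qquad W:=\E[g(X_{s-1})-g(X_0)\mid Y].
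\]
The term $A$ depends only on the observations in $Q_0$, and $W$ only on those in $Q_0,\dots,Q_{s-1}$.

\begin{lem}\label{lem:walk}
There are $b_0,c,C$, depending only on $(\phi,K)$, such that the following hold when $b\ge b_0$, $s\le b$ and $|\mu|\le K$.
\begin{enumerate}
\item[(i)] $\Var[A]\le C/b$.
\item[(ii)] $B$ has mean zero given the observations outside $Q_s$, and $\E[B^2]\le1/b$. For $j\in Q_s$, we have $c/b\le\E[B\zeta_j]\le C/b$.
\item[(iii)] $\E[W^2]\le C/b^2$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a truncated walk.} Choose $x_0$, depending only on $(\phi,K)$, so that $\P(|Y_j|>x_0)\le1/8$ for all $j$. If $|X_0|>x_0$, then at least $b/4$ observations in $Q_0$ lie outside $[-x_0,x_0]$. By Hoeffding's inequality, this has probability at most $e^{-cb}$.

Let $I:=[-x_0-1,x_0+1]$. Let $\tau_a^+(x)$ and $\tau_a^-(x)$ be the distances from $x$ to the nearest observation of $Q_a$ above and below $x$, each truncated at 1. Define a walk $\tilde X$ with the same starting point and coins as $X$. At step $a$ it moves from $x\in I$ to $x\pm\tau_a^\pm(x)$, and outside $I$ it stays put.

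For $x\in I$ and $0\le v<1$, we have $G^\pm(v):=\P(\tau_a^\pm(x)>v)=\prod_{j\in Q_a}(1-p_j^\pm)$, where $p_j^\pm$ is the probability that $Y_j$ lies between $x$ and $x\pm v$. Assumption~\ref{asp:noise} gives $cv\le p_j^\pm\le Cv$ and $|p_j^+-p_j^-|\le Cv^2$. Hence
\begin{equation}\label{gaps}
1-Cbv\le G^\pm(v)\le e^{-cbv},\qquad|G^+(v)-G^-(v)|\le Cbv^2e^{-cbv}.
\end{equation}
If $F$ is either $g$ or the identity, the mean change of $F$ in one step from $x\in I$ is therefore
\begin{equation}\label{drift}
\frac12\int_0^1\big[F'(x+v)G^+(v)-F'(x-v)G^-(v)\big]\,dv=O(b^{-2}).
\end{equation}

Let $\tilde X'$ be a second copy of the truncated walk, independent of $\tilde X$ given $Y$. Let $\cF_a$ be generated by the observations in $Q_0,\dots,Q_a$ and the choices of both walks up to step $a$. By \eqref{gaps} and \eqref{drift}, each step has conditional mean $O(b^{-2})$ and conditional fourth moment $O(b^{-4})$. As $s\le b$, Burkholder's inequality gives
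\begin{equation}\label{fourth}
\E\Big[\max_{a<s}|\tilde X_a-X_0|^4\ \Big|\ \cF_0\Big]\le Cb^{-2}.
\end{equation}
Some step is truncated with probability at most $be^{-cb}$. So, outside an event of probability $Cb^{-2}$, the walks $X$ and $\tilde X$ coincide and stay in $I$.

\emph{Step 2: parts (i) and (ii).} The variable $A$ is an average of at least $b/4$ order statistics of the numbers $g(Y_j)\in[0,1]$, $j\in Q_0$. Changing one observation moves all the order statistics in the same direction, by at most 1 in total. So $A$ changes by at most $4/b$, and (i) follows from the Efron--Stein inequality.

The variable $X_{s-1}$ is independent of the observations in $Q_s$. This gives the conditional mean of $B$ and, with Jensen's inequality, its second moment. Since $\E[\IND{Y_j>x}\zeta_j]=\phi(x-\mu_j)$, we have $\E[B\zeta_j]=b^{-1}\E[\phi(X_{s-1}-\mu_j)]$ for $j\in Q_s$. For large $b$, Step 1 gives $\P(X_{s-1}\in I)\ge1/2$, and (ii) follows.

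\emph{Step 3: reduction of (iii) to two walks.} Let $\pi_a$ be the law of $\tilde X_a$ given $Y$. It depends only on the observations in $Q_0,\dots,Q_a$. By Step 1, $W$ is within $C/b$ in $L^2$ of $\sum_{a=1}^{s-1}\eta_a$, where
\[
\eta_a:=\int g\,d\pi_a-\int g\,d\pi_{a-1}
=\int_I\Big[\frac{g(x+\tau_a^+(x))+g(x-\tau_a^-(x))}2-g(x)\Big]\pi_{a-1}(dx).
\]
Condition on the observations in $Q_0,\dots,Q_{a-1}$. By \eqref{drift}, $\eta_a$ has conditional mean $O(b^{-2})$.

To bound its conditional variance, delete one observation $Y_j$ from $Q_a$. Let $\bar\tau(x)$ be the larger of the two truncated distances after the deletion. It is independent of $Y_j$, and $\P(\bar\tau(x)>v)\le2e^{-cbv}$ for $x\in I$. The deletion changes the integrand by at most a constant times $\gamma(x):=\bar\tau(x)\IND{|Y_j-x|\le\bar\tau(x)}$. For $x,x'\in I$, put $\sigma:=\max(\bar\tau(x),\bar\tau(x'))$. Integrating over $Y_j$ first,
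\[
\E[\gamma(x)\gamma(x')]\le C\,\E\big[\sigma^3\,\IND{2\sigma\ge|x-x'|}\big]\le Cb^{-3}(1+b|x-x'|)^{-3}.
\]
By the Efron--Stein inequality, the conditional variance of $\eta_a$ is at most
\[
Cb^{-2}\iint_{I\times I}(1+b|x-x'|)^{-3}\,\pi_{a-1}(dx)\,\pi_{a-1}(dx').
\]
Put $U_a:=b(\tilde X_a-\tilde X_a')$. By orthogonality of martingale differences,
\[
\E[W^2]\le Cb^{-2}(1+\E[\Sigma]),\qquad
\Sigma:=\sum_{a=0}^{s-2}(1+|U_a|)^{-3}\,\IND{\tilde X_a,\tilde X_a'\in I}.
\]

\emph{Step 4: $\E[\Sigma]\le C$.} Suppose both walks are in $I$ at time $a$. With probability $1/4$, the first moves up and the second moves down. By the lower bound in \eqref{gaps}, we then have $\P(U_{a+1}-U_a\ge c_1\mid\cF_a)\ge1/8$ for some constant $c_1\in(0,1)$.

Let $V(u):=\sqrt{1+u^2}$, so that $|V'|\le1$ and $V''(u)=(1+u^2)^{-3/2}$. The quantity $V(u+z)-V(u)-V'(u)z$ is nonnegative, and it is at least $c(1+|u|)^{-3}$ when $z\ge c_1$. The drift of $U$ is $O(1/b)$ per step, by \eqref{drift}. Consequently,
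\[
\E[V(U_{a+1})-V(U_a)\mid\cF_a]\ge c(1+|U_a|)^{-3}\,\IND{\tilde X_a,\tilde X_a'\in I}-C/b.
\]
Sum over $a$ and use $|u|\le V(u)\le1+|u|$. With $M:=U_{s-1}-U_0$, we get
\[
c\,\E[\Sigma]\le C+\E\big[|U_0+M|-|U_0|\big]
\le C+\E[\operatorname{sign}(U_0)M]+2\,\E\big[|M|\,\IND{|M|\ge|U_0|}\big].
\]
The middle term is bounded, since $|\E[M\mid\cF_0]|\le C$. By \eqref{fourth}, $\E[M^4\mid\cF_0]\le Cb^2$. So the last term is at most $C\,\E[\min(\sqrt b,\,b^2|U_0|^{-3})]$.

Given $Y$, each observation in $Q_0$ is chosen as a starting point with probability at most $4/b$. Hence
\[
\P(|U_0|\le u)\le\frac{16}{b^2}\sum_{j,j'\in Q_0}\P(b|Y_j-Y_{j'}|\le u)\le\frac{C(1+u)}b.
\]
Splitting the range of $|U_0|$ at the points $2^l\sqrt b$ gives
\[
\E\big[\min(\sqrt b,\,b^2|U_0|^{-3})\big]\le C\sum_{l\ge0}2^{-3l}\sqrt b\cdot\frac{2^l\sqrt b}{b}\le C.
\]
This proves (iii).
\end{proof}

We now prove the proposition. Take $\eps\le1/b_0$, so that the lemma applies whenever $m\ge1$. Until $\eps$ is fixed below, the constants do not depend on it.

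\emph{The direct comparisons.} For fixed $t$, each indicator in $S_h^0$ is correlated with at most three of them. By \eqref{dependence}, convexity of the variance and \eqref{pair},
\begin{equation}\label{S0}
\Var_\mu[S_h^0]\le C\cD_0,\qquad\partial_h\E_\mu[S_h^0]\ge c\cD_0.
\end{equation}

\emph{The variance of $S_h^1$.} Suppose $m\ge1$. Fix $t=sre\in\cT$ and write $T_{i,t}=A_i+B_i+W_i$. Each $A_i$ is correlated with at most $2^db$ of the $A_{i'}$. Each $W_i$ is correlated with at most $2^dsb\le2^db^2$ of the $W_{i'}$.

By part (ii) of the lemma, $B_i$ and $B_{i'}$ are uncorrelated unless the last cube of each row meets the other row. In that case the coordinates of $i'-i$ orthogonal to $e$ are less than $r$ in absolute value. The coordinate along $e$ lies, modulo $n$, in both $(-(s+1)r,r)$ and $(-r,(s+1)r)$. Since $(s+1)r\le n/2$, this forces $|i-i'|<r$. So each $B_i$ is correlated with at most $2^db$ of the $B_{i'}$. Applying \eqref{dependence} to the three parts and averaging over $t$,
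\begin{equation}\label{S1var}
\Var_\mu[S_h^1]\le C\cD_1.
\end{equation}

\emph{The mean of $S_h^1$.} Adding a constant to all observations leaves $T_{i,t}$ unchanged. So \eqref{deriv} gives
\[
\partial_h\E_\mu[T_{i,t}]=\Cov_\mu\Big[A_i+B_i+W_i,\ \sum_j(h_j-h_i)\zeta_j\Big]=\kappa_i\,\Delta_th(i)+E_i,
\]
where $\kappa_i:=\sum_{j\in Q_s}\E[B_i\zeta_j]\ge c$ and $E_i$ is the remainder. By the lemma and the Cauchy--Schwarz inequality,
\[
E_i^2\le\frac Cb\sum_{j\in Q_0}(h_j-h_i)^2+\frac Cb\sum_{j\in Q_s}(h_j-h_{i+t})^2+\frac C{b^2}\sum_{a<s}\sum_{j\in Q_a}(h_j-h_i)^2.
\]
Summing over $i$, and using Lemma~\ref{lem:norms} and $m\le\eps b$,
\[
\sum_iE_i^2\le C\omega_k(h)^2+C\,\frac mb\,\omega_{mr}(h)^2\le C(\cD_0+\eps\cD_1).
\]
We now fix $\eps$ small enough that
\begin{equation}\label{S1mean}
\partial_h\E_\mu[S_h^1]\ge c\cD_1-C\sqrt{\cD_1(\cD_0+\eps\cD_1)}\ge\frac c2\cD_1-C'\cD_0.
\end{equation}

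\emph{Conclusion.} Set $\cD_1:=0$ if $m=0$. For $\Lambda$ large, \eqref{S0}--\eqref{S1mean} give both claims with $\cD_0+\cD_1$ in place of $\|h\|_*^2$. By Lemma~\ref{lem:norms}, $\cD_0+\cD_1\asymp\|h\|_{(L)}^2$ with $L:=\max(k,mr)$.

If $m\ge1$, then $mr\asymp\min(k^{d+1},n)$. If $m=0$, then either $k\le C$ or $k\ge cn$. In all cases $\min(L,n)\asymp\min(k^{d+1},n)$. The seminorm $\|\cdot\|_{(L)}$ depends on $L$ only through $\min(L,n)$, so $\|h\|_{(L)}\asymp\|h\|_*$.

\subsection{Proof of Theorem~\ref{thm:main}}

The window graph has degree at most $(3k)^d$. The upper bound in \eqref{fisher} follows from Theorem~\ref{thm:graph}, \eqref{CR}, and Lemma~\ref{lem:split} with $A=k^d$, applied to a multiple of $\sqrt{I_\mu}$. The lower bound follows from Proposition~\ref{prp:relay} and \eqref{CR}.

Let $h:=\mu'-\mu$. Every signal on the segment from $\mu$ to $\mu'$ is bounded by $K$. The curve $u\mapsto\sqrt{P_{\mu+uh}}$ has speed $\frac12\sqrt{I_{\mu+uh}(h)}$, which gives the upper bound in \eqref{hellinger}. Integrating Proposition~\ref{prp:relay} along the segment gives
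\begin{equation}\label{separation}
\gamma:=\E_{\mu'}[S_h]-\E_\mu[S_h]\ge c\|h\|_*^2.
\end{equation}
Let $\bar S$ be the midpoint of the two means. Then $\gamma=\sum(S_h-\bar S)(\sqrt{P_{\mu'}}-\sqrt{P_\mu})(\sqrt{P_{\mu'}}+\sqrt{P_\mu})$, where the sum is over the values of $R$. By the Cauchy--Schwarz inequality,
\[
\gamma^2\le H(P_\mu,P_{\mu'})^2\,\big(C\|h\|_*^2+\gamma^2\big).
\]
With \eqref{separation}, this is the lower bound in \eqref{hellinger}.

\subsection{Proof of Theorems~\ref{thm:smooth} and \ref{thm:rough}}

Take $K:=\sup|f|$, and let the constants also depend on $f$. The next lemma converts distances into rates. Its upper bound uses the method of tests of \citet{LC} and \citet{Bi}, arranged as a coarse-to-fine search as in \citet{Ne}.

\begin{lem}\label{lem:rate}
Let $\alpha>0$. Let $\psi_n$ be increasing functions with $\psi_n(ux)\le u^\alpha\psi_n(x)$ for $u\in[0,1]$ and $x\ge0$, and let $\psi_n(\delta_n)=1$. Suppose that, uniformly in $\theta$ and $\theta'$,
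\begin{equation}\label{geometry}
c\,\psi_n(|\theta-\theta'|)-o(1)\le\|\mu(\theta)-\mu(\theta')\|_*\le C\,\psi_n(|\theta-\theta'|)+o(1).
\end{equation}
Then the minimax rate is $\min(1,\delta_n)$.
\end{lem}

\begin{proof}
Take two shifts at distance $u\min(1,\delta_n)$. By \eqref{hellinger} and \eqref{geometry}, the total variation distance between the two laws of $R$ is at most $Cu^\alpha+o(1)$. This is less than $1/2$ for a small constant $u$ and large $n$. The lower bound follows from the two-point argument.

For the upper bound we may assume $\delta_n\le1$. With $h:=\mu(\theta)-\mu(\theta')$, say that $\theta$ \emph{beats} $\theta'$ if
\[
S_h>\tfrac12\big(\E_{\mu(\theta)}[S_h]+\E_{\mu(\theta')}[S_h]\big).
\]
As $S_{-h}=-S_h$, two shifts cannot beat each other. Integrating \eqref{CR} along a segment, and using \eqref{fisher} and Proposition~\ref{prp:relay}, we get
\[
\big|\E_{\mu(\theta^*)}[S_h]-\E_{\mu(\theta)}[S_h]\big|\le C\|h\|_*\,\|\mu(\theta^*)-\mu(\theta)\|_*.
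\]
By \eqref{separation} and Chebyshev's inequality, there is $c_0>0$ such that
\begin{equation}\label{test}
\|\mu(\theta^*)-\mu(\theta)\|_*\le c_0\|h\|_*
\quad\Longrightarrow\quad
\P_{\mu(\theta^*)}(\theta\text{ does not beat }\theta')\le C\|h\|_*^{-2}.
\end{equation}

Let $\rho_j:=2^{-j}$, and let $\Theta_j$ be the regular grid of mesh $\rho_j/q$ on the torus, where $q\ge4$ is a fixed large integer. Start from $\hat\theta_0:=0$. At stage $j$, the candidates are the points of $\Theta_j$ within $2\rho_j$ of $\hat\theta_j$. Let $\hat\theta_{j+1}$ be a candidate that beats every candidate at distance at least $\rho_j/4$ from it. If there is none, let $\hat\theta_{j+1}:=\hat\theta_j$. The estimator $\hat\theta$ is $\hat\theta_j$ for the first $j$ with $\rho_j<4\delta_n$.

Let $\theta_j$ be a point of $\Theta_j$ nearest to $\theta^*$. Call stage $j$ good if $\theta_j$ beats every $\theta'\in\Theta_j$ with $|\theta'-\theta^*|\le3\rho_j$ and $|\theta'-\theta_j|\ge\rho_j/4$. This is a deterministic set of at most $Cq^d$ points. When $\rho_j\ge4\delta_n$, we have
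\[
\psi_n(\rho_j/4)\ge\big(\rho_j/(4\delta_n)\big)^\alpha\ge1,\qquad\psi_n(\rho_j/q)\le(4/q)^\alpha\psi_n(\rho_j/4).
\]
For $q$ and $n$ large, \eqref{geometry} shows that \eqref{test} applies to all these pairs. So stage $j$ is good except with probability $C(\delta_n/\rho_j)^{2\alpha}$.

Suppose that $|\hat\theta_j-\theta^*|\le\rho_j$ and that stage $j$ is good. Then $\theta_j$ is a candidate and is eligible to be chosen. Any eligible candidate is within $\rho_j/4$ of $\theta_j$, since otherwise the two would beat each other. Hence $|\hat\theta_{j+1}-\theta^*|\le\rho_{j+1}$.

Given $x\ge4$, let $j$ be the first index with $\rho_j<x\delta_n$. All earlier stages are good except with probability $Cx^{-2\alpha}$, and then $|\hat\theta_j-\theta^*|\le\rho_j$. The remaining stages move the estimate by at most $4\rho_j$. Thus $\P(|\hat\theta-\theta^*|>5x\delta_n)\le Cx^{-2\alpha}$, uniformly in $\theta^*$.
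\end{proof}

It remains to verify \eqref{geometry}. Put $F:=f(\cdot-\theta)-f(\cdot-\theta')$, $h_i:=F(i/n)$, $\delta:=|\theta-\theta'|$ and $\lambda:=\min(1,k^{d+1}/n)$. By Lemma~\ref{lem:norms}, $\|h\|_*\asymp\omega_{n\lambda}(h)$.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We show that $\|h\|_*\asymp n^{d/2}\lambda\delta$ for large $n$. Lemma~\ref{lem:rate} then applies with $\psi_n(\delta)=n^{d/2}\lambda\delta$ and $\alpha=1$. The upper bound follows from $\sup|\nabla F|\le C\delta$.

We also have $\sup|\nabla F|\ge c\delta$. Otherwise, by compactness, one of two things happens. Either $f(\cdot-v)-f$ is constant for some $v\notin\Z^d$, or the derivative of $f$ in some nonzero direction is constant. These functions integrate to zero over the torus, so the constant is zero. Both cases contradict Assumption~\ref{asp:template}.

The functions $\nabla F/\delta$ are equicontinuous, because the Hessian of $f$ is uniformly continuous. So, on some cube of fixed side $c_1\in(0,1)$, the derivative of $F$ along some basis vector $e$ has constant sign and size at least $c\delta$. For $t:=\min(n\lambda,\lfloor c_1n/2\rfloor)$ and large $n$, it follows that $|\Delta_{te}h(i)|\ge c\lambda\delta$ at $cn^d$ pixels or more. This is the lower bound.
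\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $\Omega(t)$ be the left side of \eqref{alpha}, and let $\Gamma(u,v)$ be the $L^2[0,1]$ norm of
\[
f(\cdot+u+v)-f(\cdot+u)-f(\cdot+v)+f.
\]
This function is Lipschitz, uniformly in $u$ and $v$. Approximating it by a step function on the grid gives
\begin{equation}\label{riemann}
\|\Delta_th\|=\sqrt n\,\Gamma(t/n,\delta)+O(n^{-1/2}),\qquad t\ge0.
\end{equation}
By Minkowski's inequality and symmetry,
\[
\Gamma(u,v)\le\min\big(u\,\Omega(v),\,v\,\Omega(u)\big)\le C\min(uv^\alpha,u^\alpha v).
\]
We claim that the reverse bound $\Gamma(u,v)\ge c\min(uv^\alpha,u^\alpha v)$ holds for $u\le u_0$ and $v\le1/2$, where $u_0$ is a small constant.

Let $a_j$ be the squared modulus of the $j$th Fourier coefficient of $f'$, so that $\Omega(t)^2=4\sum_ja_j\sin^2(\pi jt)$. Averaging over $t\in[0,1/M]$ gives $\sum_{|j|>M}a_j\le CM^{-2\alpha}$. For $x/M\le1/2$, it follows that
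\[
c(x/M)^{2\alpha}\le\Omega(x/M)^2\le4\pi^2(x/M)^2\sum_{|j|\le M}j^2a_j+CM^{-2\alpha}.
\]
Fixing $x$ large, we get $\sum_{|j|\le M}j^2a_j\ge cM^{2-2\alpha}$ for all large $M$. So there is $v_0>0$ such that, for $u\le v\le v_0$,
\[
\Gamma(u,v)^2=\sum_{j\ne0}\frac{16\sin^2(\pi ju)\sin^2(\pi jv)}{(2\pi j)^2}\,a_j
\ge cu^2v^2\sum_{|j|\le1/(2v)}j^2a_j\ge cu^2v^{2\alpha}.
\]
By symmetry, this proves the claim when $u,v\le v_0$. When $v_0<v\le1/2$, write the difference over $u$ as an integral of $f'$ to obtain
\[
\Gamma(u,v)\ge u\,\Omega(v)-2\int_0^u\Omega(t)\,dt\ge cuv^\alpha-Cu^{1+\alpha}.
\]
This proves the claim for $u_0\le v_0$ small enough.

Now use \eqref{riemann} for all $t\le n\lambda$ to bound $\omega_{n\lambda}(h)$ from above, and for $t=\min(n\lambda,\lfloor u_0n\rfloor)$ to bound it from below. We obtain \eqref{geometry} with $\psi_n(\delta)=\sqrt n\min(\lambda\delta^\alpha,\lambda^\alpha\delta)$. Solving $\psi_n(\delta_n)=1$ gives the stated rate.
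\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Arias-Castro and Zheng(2020)]{AZ}
Arias-Castro, E. and L. Zheng (2020). Template matching with ranks. arXiv:2012.07937.

\bibitem[Bal\'azs et~al.(2006)]{BRS}
Bal\'azs, M., F. Rassoul-Agha, and T. Sepp\"al\"ainen (2006). The random average process and random walk in a space-time random environment in one dimension. \emph{Comm. Math. Phys.} 266, 499--545.

\bibitem[Bandt and Pompe(2002)]{BP}
Bandt, C. and B. Pompe (2002). Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.} 88, 174102.

\bibitem[Banks and Bennamoun(2001)]{BB}
Banks, J. and M. Bennamoun (2001). Reliability analysis of the rank transform for stereo matching. \emph{IEEE Trans. Syst. Man Cybern. B} 31, 870--880.

\bibitem[Bickel and Ritov(1997)]{BR}
Bickel, P. J. and Y. Ritov (1997). Local asymptotic normality of ranks and covariates in transformation models. In \emph{Festschrift for Lucien Le Cam}. Springer.

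\bibitem[Birg\'e(1983)]{Bi}
Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chen(2023)]{Ch}
Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

\bibitem[Demetz et~al.(2013)]{DHW}
Demetz, O., D. Hafner, and J. Weickert (2013). The complete rank transform: a tool for accurate and morphologically invariant matching of structures. In \emph{British Machine Vision Conference}.

\bibitem[Ferrari and Fontes(1998)]{FF}
Ferrari, P. A. and L. R. G. Fontes (1998). Fluctuations of a surface submitted to a random average process. \emph{Electron. J. Probab.} 3.

\bibitem[Hoff and Basu(2026)]{HB}
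Hoff, P. and S. Basu (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

\bibitem[Le~Cam(1973)]{LC}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

\bibitem[Mi{\l}o\'s and Peled(2015)]{MP}
Mi{\l}o\'s, P. and R. Peled (2015). Delocalization of two-dimensional random surfaces with hard-core constraints. \emph{Comm. Math. Phys.} 340, 1--46.

\bibitem[Neykov(2023)]{Ne}
Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69.

\bibitem[Richthammer(2007)]{Ri}
Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. \emph{Comm. Math. Phys.} 274, 81--122.

\bibitem[Shah et~al.(2016)]{Sh}
Shah, N. B., S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{J. Mach. Learn. Res.} 17.

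\bibitem[Stuart(1954)]{St}
Stuart, A. (1954). Asymptotic relative efficiencies of distribution-free tests of randomness against normal alternatives. \emph{J. Amer. Statist. Assoc.} 49, 147--157.

\bibitem[Zabih and Woodfill(1994)]{ZW}
Zabih, R. and J. Woodfill (1994). Non-parametric local transforms for computing visual correspondence. In \emph{European Conference on Computer Vision}, 151--158.

\end{thebibliography}
\end{document}
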